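# Local capacity control for pattern recognition and regression estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vapnik and Bottou bounded the risk of a local algorithm by means of two global VC-dimensions, one for the classifiers and one for the vicinities. We prove a bound that needs neither. It holds for any set of bounded losses and any set of locality functions, and both of its terms are measured on the training set.

The first term is the capacity of the losses on the examples inside the selected vicinity. The second is the cost of selecting a vicinity against pure noise. For pattern recognition with hard vicinities, we show that the result matches every distribution-free bound, up to a universal factor and the usual confidence term. We also treat small error rates and unbounded losses.

## 1 Introduction.

A learning algorithm is judged by its risk, but it observes only its training errors. Uniform convergence bounds the gap in terms of the capacity of a set of functions, and structural risk minimization selects the function with the best resulting guarantee.

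A local algorithm makes a second choice. Besides a function $f(x,\alpha)$, it selects a vicinity, described by weights $0\le K(x,\beta)\le 1$, and is asked to perform well only there. A set of functions that is too rich for the whole space may be simple within one vicinity. A bound for local algorithms should be able to detect this.

Let $R$ be the local risk, $\nu$ its empirical value, and $k$ the total weight of the $l$ training examples. The main result of (Vapnik & Bottou, 93, Theorem 6) assumes that the losses and the locality functions have finite VC-dimensions $h_1$ and $h_2$. At confidence $1-\eta$, its confidence interval is governed by

$$\frac{(h_1+h_2)\ln\frac{2el}{h_1+h_2}+\ln\frac1\eta}{k},\tag{1}$$

and it is void unless $k>2\sqrt l$.

For hard vicinities, (Balsubramani et al., 19) removed the last restriction and proved $|R-\nu|\le C\sqrt{((h_1+h_2)\ln l+\ln(1/\eta))/k}$. A version that improves for small $\nu$ appears in (Tosh & Hsu, 22). Smooth weights are covered by the relative deviation inequality of (Portier, 26), and asymptotically by (Einmahl & Mason, 05). All these results charge each vicinity for the capacity of the functions on the whole space. Capacities measured on the data are familiar in the global problem (Koltchinskii, 01; Bartlett et al., 02). Here the difficulty is that the data also select the region where the capacity is measured.

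Our main result, Theorem 2, overcomes this difficulty without any capacity assumption. One special case states that, simultaneously for all $\alpha$ and $\beta$,

$$|R-\nu|\le C\,\frac{\sqrt{h(\beta)}+W_0+\sqrt{\ln(e/\eta)}}{\sqrt{k}},\qquad W_0=E_\varepsilon\sup_{\beta}\frac{|\sum_i\varepsilon_iK(x_i,\beta)|}{\sqrt{\sum_iK(x_i,\beta)}}.\tag{2}$$

Here the $\varepsilon_i$ are random signs, and $h(\beta)$ is the VC-dimension of the losses *on the training examples in the vicinity*. The number $W_0$ involves neither the classifiers nor the labels. Both $h_1$ and $h_2$ may be infinite. The general statement replaces $h(\beta)$ by a Rademacher capacity, so it also covers losses that are not a VC class in any vicinity.

Section 2 fixes the setting, and section 3 gives the underlying inequality. Sections 4 and 5 apply it to pattern recognition and regression. Section 6 states the resulting induction principle. The longer proofs are in the appendices.

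## 2 Global and Local Risk.

The examples $z_i=(x_i,y_i)$, $i\le l$, are drawn independently from an unknown distribution $F$. Except in section 5, the losses $Q(z,\alpha)$ take values in $[0,1]$.

A locality function is any measurable function $K(x,\beta)$ with values in $[0,1]$. The parameter $\beta$ may describe a width, a shape, a metric, and the test point $x_0$ itself. We take both parameter sets countable to avoid questions of measurability. Define

$$k_\beta=\sum_{i=1}^lK(x_i,\beta),\qquad R(\alpha,\beta)=\frac{\int Q(z,\alpha)K(x,\beta)\,dF}{\int K(x,\beta)\,dF},\qquad \nu(\alpha,\beta)=\frac1{k_\beta}\sum_{i=1}^lQ(z_i,\alpha)K(x_i,\beta).\tag{3}$$

The global problem is the case $K\equiv1$. All statements concern the parameters with $k_\beta>0$, for which $R$ is almost surely well defined.

Throughout, $0<\eta<1$, and $C$ is a universal constant that may change from line to line. The letters $\varepsilon$ and $\sigma$ denote independent uniform signs, and $\|\cdot\|$ is the Euclidean norm.

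## 3 Theory of Uniform Convergence for Weighted Sums.

Let $I$ be a finite set and let $\mathcal A\subset[-1,1]^I$ be nonempty. For $t\in\mathbb R^I$ and $S\subset I$, write $t_S$ for the vector that equals $t$ on $S$ and zero elsewhere. For $T\subset\mathbb R^I$, write $T_S=\{t_S:t\in T\}$. Put

$$N(t)=E_\varepsilon\sup_{a\in\mathcal A}\Big|\sum_{e\in I}\varepsilon_ea_et_e\Big|,\qquad b(T)=E_\varepsilon\sup_{t\in T}\Big|\sum_{e\in I}\varepsilon_et_e\Big|.$$

**Definition 1.** The capacity of $\mathcal A$ on $S$ is $\kappa(S)=\sup\{N(v):v=v_S,\ \|v\|\le1\}$.

The function $\kappa$ is monotone and subadditive, and $\kappa(S)\le\sqrt{|S|}$.

**Definition 2.** The capacity of $\mathcal A$ under the weights $t$ is

$$J(t)=\int_0^\infty c(t,r)\,dr,\qquad\text{where}\quad c(t,r)=\min\{\kappa(S):\|t-t_S\|\le r\}.$$

Thus, at resolution $r$, we may ignore any group of examples whose weights have norm at most $r$. The number $J(t)$ depends only on the restriction of $\mathcal A$ to the support of $t$, and $J(\lambda t)=|\lambda|J(t)$. Taking the union of two minimizing sets gives

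$$c(t+t',r+r')\le c(t,r)+c(t',r'),\qquad J(t+t')\le2J(t)+2J(t').\tag{4}$$

Note also that $c(t,r)=0$ for $r\ge\|t\|$. The following estimates are proved in Appendix 1.

**Lemma 1.** With $B_u=\{e:|t_e|>u\}$,

$$J(t)\le4\int_0^\infty\kappa(B_u)\sqrt{|B_u|}\,du\le4\|t\|_1.\tag{5}$$

Let $\rho(n)$ be the largest value of $E\sup_a|\sum_{j\le n}\varepsilon_ja_{e_j}|$ over $e_1,\dots,e_n$ in the support of $t$, repetitions being allowed. If $t\in[0,1]^I$ has sum $k>0$, then $J(t)\le23\,\rho(\lceil k\rceil)$.

Now let $I=\{1,\dots,l\}\times\{-1,1\}$. Random signs $\sigma$ select the half $H=\{(i,\sigma_i):i\le l\}$, which will be the training set. The discrepancy between the two halves is

$$X(t)=\sup_{a\in\mathcal A}\Big|\sum_{e\in H}a_et_e-\sum_{e\notin H}a_et_e\Big|.$$

**Theorem 1.** Let $T\subset\mathbb R^I$ satisfy $\|t\|\le r_0$ for all $t\in T$. With probability at least $1-\eta$, for all $t\in T$,

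$$X(t)\le C\Big(J(t_H)+b(T_H)+r_0\sqrt{\ln(e/\eta)}\Big).\tag{6}$$

The proof is in Appendix 2. Its closest predecessor is the Gaussian chain rule of (Maurer, 16); see also (Mendelson, 16) on product processes. We borrow Maurer's idea of chaining along $T$ while keeping the supremum over $\mathcal A$ inside each link. His bound uses the worst normalized average over all differences of members of $T$. In (6), each $t$ is charged for its own capacity, and only on the observed half.

The simpler quantity $N(t_H)$ cannot replace $J(t_H)$ in (6). To see this, build a tree with $L$ levels. Each node at level $j$ owns a separate block of $n_j$ coordinates of the form $(i,1)$, and has one outgoing branch for each subset of its block. If $M_j$ is the number of nodes at level $j$, choose $n_j$ recursively so that $\sqrt{2\ln(2M_j)/n_j}\le2^{-j}$. A path defines a vector $t\in T$, equal to $1/n_j$ on its $j$-th block and zero off its blocks. It also defines a vector $a\in\mathcal A$, the indicator of the union of its chosen subsets.

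We may take $r_0=1$, and the maximal inequality applied at each level gives $b(T_H)\le b(T)\le1$. On the blocks of a fixed path, any $a$ agrees with the vector of that path before some level, is arbitrary at that level, and vanishes afterwards. Hence $N(t_H)\le N(t)\le1+\sum_j n_j^{-1/2}\le2$. Yet the path that always chooses the coordinates with $\sigma_i=1$ produces a sum in $[0,L]$ with mean $L/2$. Therefore $\sup_tX(t)\ge L/4$ with probability at least $1/3$, and $L$ is arbitrary.

## 4 Bounds for the Local Risk in Pattern Recognition.

Take for $\mathcal A$ the loss vectors on the training set. The *local capacity* $J(\beta)$ is the value of $J$ at the weights $(K(x_i,\beta))_{i\le l}$.

Prior preferences among vicinities are expressed by a *profile*. This is a function $\pi(\beta,k)$ of $\beta$ and $k>0$, fixed before the data are seen, such that

$$\pi\text{ is nondecreasing in }k,\qquad \pi/k\text{ is nonincreasing in }k,\qquad \pi\ge\sqrt{k\ln(e/\eta)}.\tag{7}$$

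The choice $\pi=\sqrt{k\ln(e/\eta)}$ is always available. The training inputs determine the scale of the profile through

$$W=E_\varepsilon\sup_\beta\frac{|\sum_i\varepsilon_iK(x_i,\beta)|}{\pi(\beta,k_\beta)}.\tag{8}$$

To derive the bound, draw $2l$ independent examples indexed by $I$. The half $H$ is the training set. Its complement is an independent second sample, whose quantities carry a prime. Conditionally on the $2l$ examples, let $T$ consist of the nonzero vectors $(K(x_e,\beta))_{e\in I}$, each divided by $\pi(\beta,k_\beta+k'_\beta)$. This set does not depend on $\sigma$. By (7), we may take $r_0=1/\sqrt{\ln(e/\eta)}$, and we have $b(T_H)\le W$.

Apply Theorem 1 twice, each time with failure probability $\eta/4$. The first application is to the loss vectors. The second is to the single vector $(1,\dots,1)$, for which $J(t)\le\|t\|$. Write

$$D(s)=\sum_iK(x_i,\beta)\big(Q(z_i,\alpha)-s\big)=k_\beta(\nu-s).$$

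With probability at least $1-\eta/2$, for all $\alpha$, $\beta$ and $s\in[0,1]$,

$$|D(s)-D'(s)|\le\Delta:=C\Big(J(\beta)+(1+W)\,\pi(\beta,k_\beta+k'_\beta)\Big).\tag{9}$$

By Markov's inequality, with probability at least $1-\eta$ the training set is such that (9) fails with conditional probability less than $1/2$. Fix such a training set and a pair $(\alpha,\beta)$, and drop the subscript $\beta$.

With probability at least $1/2$, the second sample satisfies

$$|D'(R)|\le6\sqrt{k'}.\tag{10}$$

Indeed, $D'(R)$ is centered, and both $D'(R)$ and $k'$ have variance at most $\bar k=Ek'$. If $\bar k\ge16$, Chebyshev's inequality gives probability at least $3/4$ to each of the events $|D'(R)|\le2\sqrt{\bar k}$ and $k'\ge\bar k/2$. If $\bar k<16$, then $k'\le32$ with probability at least $1/2$, and we use $|D'(R)|\le k'$.

Some second sample therefore satisfies both (9) and (10). There are two cases.

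- If $k'\le k$, take $s=R$. This gives $k|\nu-R|\le\Delta+6\sqrt k$.
- If $k'>k$, take $s=\nu$, so that $D(s)=0$. This gives $k'|\nu-R|=|D'(\nu)-D'(R)|\le\Delta+6\sqrt{k'}$.

In either case we divide by $\max(k,k')$. By (7), $\pi(\beta,k+k')/\max(k,k')\le2\pi(\beta,k)/k$. We have proved the main result.

**Theorem 2.** Consider any set of losses with values in $[0,1]$, any set of locality functions, any profile and any distribution. With probability at least $1-\eta$, simultaneously for all $\alpha$ and $\beta$,

$$|R(\alpha,\beta)-\nu(\alpha,\beta)|\le C\,\frac{J(\beta)+(1+W)\,\pi(\beta,k_\beta)}{k_\beta}.\tag{11}$$

We now evaluate the two terms in some cases.

*Local VC-dimension.* Let $h(S)$ be the VC-dimension of the sets $\{Q(\cdot,\alpha)>s\}$ on the training examples indexed by $S$. Each loss is an average of indicators of such sets. Dudley's entropy integral and the packing bound of (Haussler, 95) therefore give the standard estimate $\kappa(S)\le C\sqrt{1+h(S)}$. By (5) and the Cauchy–Schwarz inequality,

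$$J(\beta)\le C\sqrt{k_\beta\,(1+h(\beta))},\qquad h(\beta)=\int_0^1h\big(\{i:K(x_i,\beta)>u\}\big)\,du.$$

With $\pi=\sqrt{k\ln(e/\eta)}$, this proves (2).

The average $h(\beta)$ can be bounded even when $K$ never vanishes. For instance, classifiers on $\mathbb R^d$ that use a separate hyperplane in each cell of the unit grid have $h_1=\infty$. For $K=\exp(-\|x-x_0\|^2/\beta)$, counting cells gives $h(\beta)\le C_d(1+\beta^{d/2})$, whatever $x_0$ and $l$.

*Cost of the vicinities.* Suppose that the level sets $\{K(\cdot,\beta)>u\}$ have VC-dimension $1\le h_2\le l$. Sauer's lemma, the maximal inequality and integration over $u$ give $W_0\le C\sqrt{h_2\ln(el/h_2)}$. Thus (2) contains the bound of (Balsubramani et al., 19), with $h_1\ln l$ replaced by $h(\beta)\le h_1$.

For monotonic radial functions about one point, take the concave profile $\pi=\sqrt{k(\ln\ln(k+3)+\ln(e/\eta))}$. The level sets produce the partial sums of a single random walk. Hoeffding's maximal inequality on dyadic blocks, followed by Jensen's inequality in $u$, gives $W\le C$.

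*Losses without a VC-dimension.* By Lemma 1, any distribution-free bound on the Rademacher average may be used in (11), at sample size $\lceil k_\beta\rceil$ and on the vicinity alone. For example, let $Q=|y-f(x)|$, where $y\in\{0,1\}$ and $f:\mathbb R^d\to[0,1]$ is $L$-Lipschitz, with $d\ge3$. On a ball of radius $\beta$ one has $\rho(n)\le C_d(\sqrt n+L\beta n^{1-1/d})$; see (von Luxburg & Bousquet, 04). For balls about $x_0$ we obtain

$$|R-\nu|\le C_d\left(L\beta\,k_\beta^{-1/d}+\sqrt{\frac{\ln\ln(k_\beta+3)+\ln(e/\eta)}{k_\beta}}\right).$$

The next theorem, proved in Appendix 3, compares (11) with an arbitrary competing bound. The competitor may be designed for the particular classifiers, vicinities and sample size.

**Theorem 3.** Let $Q=|y-f(x,\alpha)|$ with $y\in\{0,1\}$ and $0\le f\le1$, at least one $f$ being an indicator function. Let the locality functions be indicator functions, and let $\eta<1/2$. Let $w(\beta,k)\ge0$ be nondecreasing in $k$, with $w/k$ nonincreasing. Suppose that, for every distribution, with probability at least $1-\eta$,

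$$|R(\alpha,\beta)-\nu(\alpha,\beta)|\le w(\beta,k_\beta)/k_\beta\quad\text{for all }\alpha,\beta.$$

Take the profile $\pi=w+\sqrt{k\ln(e/\eta)}$. Then, for every distribution, with probability at least $1-2\eta$, the right hand side of (11) is at most

$$C\left(\frac{w(\beta,k_\beta)}{k_\beta}+\sqrt{\frac{\ln(e/\eta)}{k_\beta}}\right)\quad\text{for all }\beta.$$

The bound of Vapnik and Bottou becomes sharper when $\nu$ is small, whereas (11) does not. A more elementary argument recovers this feature if we keep a counting hypothesis on the vicinities. Let $G\ge0$ be concave on $[0,\infty)$. Suppose that, on any $2l$ inputs, the distinct index sets $B$ cut out by the level sets $\{K(\cdot,\beta)>u\}$ satisfy

$$\sum_Be^{-G(|B|)}\le1.\tag{12}$$

One may take $G=h_2\ln(2el/h_2)$ in the VC case, and $G(k)=2\ln(k+2)$ for monotonic radial functions.

For indicator losses, let $\Gamma(S)$ be the number of distinct error patterns on the examples indexed by $S$. Define

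$$\mathcal H(\beta)=\int_0^1\ln\Gamma\big(\{i:K(x_i,\beta)>u\}\big)\,du,\qquad \vartheta=\frac{\mathcal H(\beta)+G(k_\beta)+\ln(e/\eta)}{k_\beta}.$$

The quantity $\mathcal H(\beta)$ is a local form of the observed VC-entropy studied in (Boucheron et al., 00).

**Theorem 4.** For any set of indicator losses, under (12), with probability at least $1-\eta$, for all $\alpha$ and $\beta$,

$$\big|\sqrt R-\sqrt\nu\big|\le C\sqrt\vartheta,\qquad\text{and hence}\qquad|R-\nu|\le C\big(\sqrt{\nu\vartheta}+\vartheta\big).\tag{13}$$

The proof is in Appendix 4. Sauer's lemma and Jensen's inequality give $\mathcal H(\beta)\le h(\beta)\ln(e+ek_\beta/h(\beta))$. When $h_1+h_2\le l$, the quantity $\vartheta$ is therefore at most a constant times (1). Up to constants, (13) contains Theorem 6 of (Vapnik & Bottou, 93), without the requirement $k>2\sqrt l$.

## 5 Bounds for the Local Risk in Regression Estimation.

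Now let the losses be nonnegative and possibly unbounded. As in (Vapnik & Bottou, 93), assume that the local second moment $M^2=\int Q^2K\,dF/\int K\,dF$ is finite and satisfies $M\le\tau R$ for all $\alpha,\beta$. Their Theorem 7 also requires the products $QK$ to have finite VC-dimension. We do not use that assumption.

Apply section 4 to the indicators of the events $\{Q(z,\alpha)>s\}$, for all $\alpha$ and all $s\ge0$. Rational $s$ suffice, by right continuity. If $R_s$ and $\nu_s$ are their local risks, then

$$R-\nu=\int_0^\infty(R_s-\nu_s)\,ds,\qquad\int_0^\infty2sR_s\,ds=M^2.$$

We may assume $M>0$. Suppose first that $R_s-\nu_s\le\delta$ for all $s$. Since $(Q-s_0)_+\le Q^2/(4s_0)$, we have $R-\nu\le\delta s_0+M^2/(4s_0)$. The best $s_0$ gives $R-\nu\le M\sqrt\delta$.

Suppose next that $\sqrt{R_s}-\sqrt{\nu_s}\le\delta\le1$ for all $s$. Then $R_s-\nu_s\le\min(R_s,2\delta\sqrt{R_s})$. Split the integral at $M$ and $M/\delta$, and use the Cauchy–Schwarz inequality on the middle part:

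$$R-\nu\le2\delta M+\delta M\sqrt{2\ln(1/\delta)}+\frac{\delta M}2\le3M\delta\sqrt{\ln(e/\delta)}.$$

Substituting $M\le\tau R$ gives the following result, in which a zero denominator means that no claim is made.

**Theorem 5.** Let $\delta_1$ be the right hand side of (11) for the above indicators. Under (12), let $\delta_2=C\sqrt\vartheta$ be the corresponding bound in (13). Each of the inequalities

$$R\le\frac{\nu}{\big(1-\tau\sqrt{\delta_1}\big)_+},\qquad R\le\frac{\nu}{\big(1-3\tau\delta_2\sqrt{\ln(e/\delta_2)}\big)_+}\quad(\text{when }\delta_2\le1)$$

holds simultaneously for all $\alpha,\beta$ with probability at least $1-\eta$. The first requires no hypothesis on the locality functions.

## 6 Local Structural Risk Minimization.

Let $S_1\subset S_2\subset\cdots$ be sets of losses with values in $[0,1]$. Apply Theorem 2 to $S_p$ with failure probability $\eta/(p(p+1))$ and a corresponding profile, and denote the right hand side of (11) by $\delta_p(\beta)$. All these bounds hold together with probability at least $1-\eta$.

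**Principle.** Select the index $p$, the function in $S_p$ and the vicinity for which $\nu(\alpha,\beta)+\delta_p(\beta)$ is smallest.

On the same event, any minimizer $(\hat\alpha,\hat\beta)$ satisfies

$$R(\hat\alpha,\hat\beta)\le\inf_{p,\ Q(\cdot,\alpha)\in S_p,\ \beta}\big\{R(\alpha,\beta)+2\delta_p(\beta)\big\}.$$

Shrinking a vicinity now reduces the measured capacity as well as the number of examples, and the principle weighs one effect against the other. The constant $C$ is not explicit, and we do not address efficient computation of $J$ and $W$. Any upper estimates of these two quantities may be used in (11).

## Appendix 1: Proof of Lemma 1.

For $j\in\mathbb Z$, put $S_j=B_{2^{-j}}$ and $d_j=\|t-t_{S_j}\|$. On $[d_j,d_{j-1})$ we have $c(t,r)\le\kappa(S_j)$. Moreover,

$$d_{j-1}-d_j\le\|t_{S_j\setminus S_{j-1}}\|\le2^{1-j}\sqrt{|S_j|}.$$

Hence $J(t)\le\sum_j2^{1-j}\kappa(S_j)\sqrt{|S_j|}$. Since $B_u\supset S_j$ for $2^{-j-1}\le u\le2^{-j}$, the first inequality of (5) follows. The second follows from $\kappa(S)\le\sqrt{|S|}$. The resulting bound $J(t)\le4\|t\|_1$ is a form of Stechkin's classical estimate for sparse approximation.

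Now let $S$ be a subset of the support of $t$ with $m\ge1$ elements, and let $v=v_S$ be a unit vector. We use Pisier's device for reducing type 2 to vectors of equal norm (see James, 78). Repeat each $e\in S$ exactly $n_e=\lceil mv_e^2\rceil$ times, which produces at most $2m$ points. A sum of $n_e$ signs is symmetric, and by Khinchin's inequality its mean modulus is at least $\sqrt{n_e/2}\ge|v_e|\sqrt{m/2}$. Jensen's inequality and the contraction principle give $\sqrt{m/2}\,N(v)\le\rho(2m)$.

The function $\rho$ is nondecreasing and subadditive. Therefore

$$\kappa(S)\sqrt m\le\sqrt8\,\rho(m)\le\sqrt8\,(1+m/k)\,\rho(\lceil k\rceil).$$

Insert this in (5), where now $0\le u<1$ and $\int_0^1|B_u|\,du=k$. The resulting constant is $8\sqrt8<23$. ∎

## Appendix 2: Proof of Theorem 1.

We use three published results.

**(A)** (Talagrand, 95, Theorem 3.1.1.) For nonempty $\mathcal E\subset\{-1,1\}^l$, let $d(\sigma)$ be the minimum, over $\sigma^1,\sigma^2\in\mathcal E$, of the number of indices $i$ with $\sigma_i\notin\{\sigma_i^1,\sigma_i^2\}$. Then $E\,2^{d(\sigma)}\le P(\mathcal E)^{-2}$.

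**(B)** (Boucheron et al., 13, Theorem 6.10.) If $g$ is convex and $L$-Lipschitz on $[-1,1]^l$, then $P\{g(\sigma)>Eg+y\}\le e^{-y^2/(8L^2)}$ for $y>0$.

**(C)** (Bednorz & Latała, 14), combined with the majorizing measure theorem (Talagrand, 14, Chapter 2). Every bounded $T\subset\mathbb R^I$ lies in a sum $T_1+T_2$, where $\|t\|_1\le Cb(T)$ on $T_1$. Moreover, there are sets $V_n$ with $|V_0|=1$ and $|V_n|\le2^{2^n}$ such that $\sum_{n\ge0}2^{n/2}\operatorname{dist}(t,V_n)\le Cb(T)$ on $T_2$.

*Step 1: From one half to the whole sample.* Inequality (A) is a known tool for subadditive functions (Schechtman, 03). We need it in the following form.

**Lemma 2.** Let $g$ be any real function of $\sigma$, and let $0<q<1$. With probability at least $1-q$, there exist $\sigma^1,\dots,\sigma^4$ with $g(\sigma^m)\le g(\sigma)$ whose halves cover $I$, except for a set $S_0$ of at most $6\ln(1/q)$ elements.

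To prove it, let $\gamma$ be the least number such that $\mathcal E=\{g\le\gamma\}$ has probability at least $q$. Then $g(\sigma)\ge\gamma$ with probability at least $1-q$. By (A) and Jensen's inequality, $Ed\le2\log_2(1/q)$. Hence some $\omega\in\{-1,1\}^l$ satisfies

$$d(\omega)+d(-\omega)\le4\log_2(1/q)\le6\ln(1/q).$$

The halves of $\omega$ and $-\omega$ partition $I$. The two pairs in $\mathcal E$ attaining $d(\omega)$ and $d(-\omega)$ are the required four points. This proves the lemma.

Apply it first to $g=b(T_H)$. The function $S\mapsto b(T_S)$ is monotone, subadditive and at most $r_0\sqrt{|S|}$. So, with probability at least $1-\eta/2$,

$$b(T)\le4b(T_H)+r_0\sqrt{6\ln(2/\eta)}.\tag{14}$$

Apply it next to $g=c(u_H,r)$, for a fixed vector $u$ and a fixed $r>0$. Let $S_1,\dots,S_4$ be minimizing sets for the four halves. Outside $S_0\cup\dots\cup S_4$, the squared norm of $u$ is at most $4r^2$. So, with probability at least $1-q$,

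$$c(u,2r)\le4c(u_H,r)+\sqrt{6\ln(1/q)}.\tag{15}$$

*Step 2: One link.* For a fixed vector $v$,

$$X(v)=\sup_a\Big|\sum_i\sigma_i\,(a_{i,1}v_{i,1}-a_{i,-1}v_{i,-1})\Big|.$$

Separating the two terms gives $EX(v)\le2\kappa(\operatorname{supp}v)\|v\|$. As a function of $\sigma$, $X(v)$ is convex and $\sqrt2\|v\|$-Lipschitz. By (B), with probability at least $1-q$,

$$X(v)\le\|v\|\Big(2\kappa(\operatorname{supp}v)+4\sqrt{\ln(1/q)}\Big).\tag{16}$$

*Step 3: Nets.* Put $b=b(T)$, and write each $t\in T$ as $t_1+t_2$ according to (C). Let $\Pi$ be the Euclidean projection onto an $\ell_1$ ball, centered at zero and of radius $Cb$, that contains $T_1$. The map $\Psi(v)=v-\Pi v$ is 1-Lipschitz. Set

$$\tilde t=\Psi(t_2),\qquad U_0=\{0\},\qquad U_n=\{0\}\cup\Psi(V_0)\cup\dots\cup\Psi(V_{n-1}).$$

These sets are nested, and $|U_n|\le2^{2^n}$. Because $-t_1$ belongs to the ball, $\|\tilde t\|\le\|t_2+t_1\|$. Also $t-\tilde t=t_1+\Pi t_2$. Consequently,

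$$\|\tilde t\|\le r_0,\qquad\|t-\tilde t\|_1\le Cb,\qquad\sum_{n\ge0}2^{n/2}\operatorname{dist}(\tilde t,U_n)\le C(b+r_0).\tag{17}$$

Let $r_j=2^{-j}r_0$ for $j\ge0$. We replace each net point $u$ by a nearby vector of small capacity, namely $p_j(u)=u_S$, where $S$ attains $c(u,4r_j)$. These vectors do not depend on $\sigma$.

Put $q_{n,j}=\eta\,2^{-2^{n+2}-j-2}$. For all $n,j\ge0$ and $u,u'\in U_n$, require (15) with $r=2r_j$ and $q=q_{n,j}$. For $j\ge1$, also require (16) with the same $q$ and with $v=p_j(u)-p_{j-1}(u')$. The total failure probability is at most $\sum_{n,j}2|U_n|^2q_{n,j}<\eta/2$. From now on, assume that all these inequalities and (14) hold.

*Step 4: Chaining.* Fix $t\in T$. Let $n_j$ be the least $n$ with $\operatorname{dist}(\tilde t,U_n)\le r_j$, and choose $u_j\in U_{n_j}$ within distance $r_j$ of $\tilde t$. The sequence $n_j$ is nondecreasing. Put $w_j=p_j(u_j)$ and $y_j=\sqrt{\ln(1/q_{n_j,j})}$. Then

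$$w_0=0,\qquad\|w_j-\tilde t\|\le5r_j,\qquad\|w_j-w_{j-1}\|\le15r_j.$$

By (4), $c((u_j)_H,2r_j)\le c(\tilde t_H,r_j)$. Thus (15) gives

$$\kappa(\operatorname{supp}w_j)\le4c(\tilde t_H,r_j)+\sqrt6\,y_j,$$

and the right hand side is nondecreasing in $j$. Since $X$ is a seminorm and $w_j\to\tilde t$, inequality (16) and the subadditivity of $\kappa$ yield

$$X(\tilde t)\le\sum_{j\ge1}X(w_j-w_{j-1})\le C\sum_{j\ge1}r_j\,c(\tilde t_H,r_j)+C\sum_{j\ge1}r_jy_j.$$

Because $c$ is nonincreasing in $r$, the first sum is at most $2J(\tilde t_H)$. By (4), (5) and (17), this is at most $4J(t_H)+Cb$.

For the second sum, note that $y_j\le C\big(2^{n_j/2}+\sqrt j+\sqrt{\ln(1/\eta)}\big)$. If $n_j=n\ge1$, then $r_j<\operatorname{dist}(\tilde t,U_{n-1})$. Summing a geometric series for each $n$, we get

$$\sum_jr_j2^{n_j/2}\le2r_0+2\sum_{n\ge1}2^{n/2}\operatorname{dist}(\tilde t,U_{n-1})\le C(b+r_0).$$

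The second sum is therefore at most $C\big(b+r_0\sqrt{\ln(e/\eta)}\big)$. Finally, $X(t)\le X(\tilde t)+\|t-\tilde t\|_1$. Inequalities (17) and (14) now give (6). ∎

## Appendix 3: Proof of Theorem 3.

We first bound $W$. Keep the distribution of $x$ and replace the labels by independent fair coins, which leaves $W$ unchanged. For an indicator classifier we then have $k_\beta(\nu-R)=\frac12\sum_i\varepsilon_iK(x_i,\beta)$, with signs independent of the inputs.

By hypothesis, the supremum in (8) exceeds 2 with probability at most $\eta$. Hence, with probability at least $1-2\eta$ over the inputs, it is at most 2 with conditional probability at least $1/2$. Its conditional variance is at most 2 by the Efron–Stein inequality, since the normalized weight vectors have norm at most 1. For these inputs, $W\le4$.

It remains to show that $J(\beta)\le C(w(\beta,n)+\sqrt n)$, where $n=k_\beta$. Take any points $\zeta_1,\dots,\zeta_n$ in the vicinity. Consider the distribution that selects each index $j$ with probability $1/l$ and returns $\zeta_j$. If $n<l$, put the remaining mass on a point outside the vicinity, which exists because $k_\beta<l$.

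Draw a fresh sample $Z_1,\dots,Z_l$ from this distribution. With $R$ denoting its local risk, put

$$g_\alpha=K(\cdot,\beta)\big(Q(\cdot,\alpha)-R(\alpha,\beta)\big),\qquad Y=\sup_\alpha\Big|\sum_ig_\alpha(Z_i)\Big|.$$

The functions $g_\alpha$ are centered. Let $\xi_j$ be the sum of the signs $\varepsilon_i$ over the draws that select index $j$. The law of $\xi$ is invariant under sign changes of its coordinates, and the common value of $E|\xi_j|$ is at least $(1-1/l)^{l-1}\ge1/e$. Symmetrization and Jensen's inequality give

$$2EY\ge E\sup_\alpha\Big|\sum_j\xi_jg_\alpha(\zeta_j)\Big|\ge\frac1e\left(E\sup_\alpha\Big|\sum_j\varepsilon_jQ(\zeta_j,\alpha)\Big|-\sqrt n\right).\tag{18}$$

Replacing one draw changes $Y$ by at most 1, and only if the old or the new draw lies in the vicinity. The Efron–Stein inequality gives $\operatorname{Var}Y\le n$. Thus $Y\ge EY-2\sqrt n$ with probability at least $3/4$. With probability at least $3/4$, at most $4n$ draws fall in the vicinity.

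Since $\eta<1/2$, these two events and the assumed bound hold together for some sample. Therefore

$$EY-2\sqrt n\le w(\beta,4n)\le4w(\beta,n).$$

By (18), $\rho(n)\le C(w(\beta,n)+\sqrt n)$, and Lemma 1 completes the proof. ∎

## Appendix 4: Proof of Theorem 4.

Condition on a double sample, as in section 4. For each index set $B$ in (12), let $q_B=\eta e^{-G(|B|)}/4$. The function $\ln\Gamma(S)$ is monotone, subadditive and at most $|S|$. By Lemma 2, with probability at least $1-q_B$,

$$\ln\Gamma(B)\le4\ln\Gamma(B\cap H)+6\ln(1/q_B).$$

Let $A$ range over the error sets restricted to $B$, together with $B$ itself. By Hoeffding's inequality, with probability at least $1-q_B$ all of them satisfy

$$\big||A\cap H|-|A\setminus H|\big|\le\sqrt{2|A|\ln\big(4\Gamma(B)/q_B\big)}.$$

By (12), these inequalities hold for all $B$ with probability at least $1-\eta/2$.

Write $m=k\nu$ and $U(x)=\mathcal H(\beta)+G(x)+\ln(e/\eta)$. Integrate over the level sets of $K(\cdot,\beta)$, using the Cauchy–Schwarz inequality and the concavity of $G$. This gives $|m-m'|\le C\sqrt{(m+m')U(k+k')}$, and the same with $k,k'$ in place of $m,m'$. Hence, for all $\alpha$ and $\beta$,

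$$|\sqrt m-\sqrt{m'}|+|\sqrt k-\sqrt{k'}|\le C\sqrt{U(k+k')}.\tag{19}$$

With probability at least $1-\eta$, the training set is such that (19) fails with conditional probability less than $1/2$. Fix such a training set and a pair $(\alpha,\beta)$. Put $\bar k=Ek'$ and $\bar m=Em'=R\bar k$. Each of $k'$ and $m'$ has variance at most its mean. By Chebyshev's inequality, with probability at least $1/2$ we have both $|\sqrt{k'}-\sqrt{\bar k}|\le2$ and $|\sqrt{m'}-\sqrt{\bar m}|\le2$. Choose a second sample satisfying these two inequalities and (19).

We may assume that $\vartheta$ is below a small universal constant, since (13) is otherwise trivial. As $U(x)/x$ is nonincreasing, $U(k+k')\le(k+k')\vartheta$. Then (19) forces $k'\le2k$, so $U(k+k')\le3k\vartheta$. Since also $k\vartheta\ge1$,

$$\sqrt k\,\big|\sqrt\nu-\sqrt R\big|\le|\sqrt m-\sqrt{\bar m}|+\sqrt R\,\big|\sqrt{\bar k}-\sqrt k\big|\le C\sqrt{k\vartheta}.$$

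This is (13). ∎
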